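\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\noindent{\em Proof:}}{\hspace*{\fill}$\diamond$\par\medskip}

\newcommand{\FNorm}[1]{\left\|#1\right\|_F}
\newcommand{\FNormS}[1]{\left\|#1\right\|_F^2}
\newcommand{\TNorm}[1]{\left\|#1\right\|_2}
\newcommand{\TNormS}[1]{\left\|#1\right\|_2^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\matW}{\mathbf{W}}
\newcommand{\matX}{\mathbf{X}}
\newcommand{\matY}{\mathbf{Y}}
\newcommand{\matZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Note on Element-wise Matrix Sparsification\\ via the Cauchy--Schwarz Inequality}
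\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A matrix $\matX\in\mathbb{R}^{m\times n}$ can be sparsified by sampling its entries with probabilities that mix their squares and their magnitudes. We give a short, self-contained proof of the spectral norm guarantee of Kundu and Drineas~\cite{KD14} for this scheme. It uses the inequalities of Cauchy--Schwarz and Markov, and invokes no matrix concentration theorem. The constant is unchanged, and the factor $m+n$ inside the logarithm improves to $2\min\{m,n\}$.
\end{abstract}

\section{Introduction}

Sparsifying a matrix by sampling its entries goes back to~\cite{AM07}. Later,~\cite{DZ11} sampled according to squared entries after discarding the small ones,~\cite{AKL13} sampled according to magnitudes, and~\cite{KD14} mixed the two distributions. The analysis in~\cite{KD14}, like the subsequent ones in~\cite{KDM15} and~\cite[Section~6.3]{Tro15a}, computes two parameters and leaves the main work to the matrix Bernstein inequality. The standard proofs of that inequality pass to a symmetric dilation and control the trace of a matrix exponential, using either the Golden--Thompson inequality~\cite{AW02,Rec11} or Lieb's concavity theorem~\cite{Tro12}. More elementary routes, based on other trace inequalities, give weaker constants~\cite{MJCFT14} or bounds in expectation~\cite{Tro15b}. We replace this machinery by one observation (Lemma~\ref{lem:product}). When a product of independent, zero-mean random matrices, with repetitions, is averaged, the first and last occurrences of each matrix cost one standard deviation apiece, and the other occurrences cost its maximum norm. The order of the factors plays no role, so what remains is the usual calculation behind the scalar Bernstein inequality.

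This observation has several precursors. Buchholz~\cite{Buc01} proved operator Khintchine inequalities by bounding a moment expansion term by term; when every matrix occurs exactly twice, Lemma~\ref{lem:product} is a spectral norm form of his estimate for pairings. Boedihardjo~\cite{Boe15} compared matrix moments with scalar moments for positive semidefinite summands, using the matrix H\"older and Araki--Lieb--Thirring inequalities. Recently,~\cite{BKNPW26} analyzed Gaussian matrices through their action on random vectors, and announced forthcoming Bernstein-type results by operator methods. Our first and last occurrences are analogues of the creation and annihilation operators used there. We are not aware of an earlier appearance of the argument below.

\section{Our Result}

After fixing notation, we recall the sampling scheme of~\cite{KD14} (Algorithm~\ref{alg:sample}) and state its guarantee (Theorem~\ref{thm:main}).

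\subsection{Notation}

Matrices and column vectors are set in bold, $\e_i$ is the $i$-th coordinate vector, and $[s]=\{1,\ldots,s\}$. We write $\TNorm{\cdot}$ for both the Euclidean norm of a vector and the spectral norm of a matrix. Also, $\FNormS{\matX}=\sum_{i,j}\matX_{ij}^2$ and $\|\matX\|_1=\sum_{i,j}|\matX_{ij}|$. The symbols $\tr$, $\mathbb{P}$ and $\E$ stand for trace, probability and expectation. Every random object in this note takes finitely many values.

\subsection{Algorithm}

The sketch is an average of $s$ independent matrices, each with at most one nonzero entry.

\begin{algorithm}[ht]
\caption{Entry sampling, as in~\cite{KD14}}\label{alg:sample}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a matrix $\matX\in\mathbb{R}^{m\times n}$, a probability distribution $\{p_{ij}\}$ on $[m]\times[n]$, and a sample size $s\geq1$.
\STATE Draw a list $\Omega$ of $s$ independent positions $(i_1,j_1),\ldots,(i_s,j_s)$ from this distribution.
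\STATE \textbf{Output:} $\mathcal{S}_\Omega(\matX)=\frac1s\sum_{t=1}^s\matZ_t$, where $\matZ_t=(\matX_{i_tj_t}/p_{i_tj_t})\,\e_{i_t}\e_{j_t}^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix a nonzero $\matX\in\mathbb{R}^{m\times n}$ and numbers $\epsilon>0$, $\delta\in(0,1)$, $\beta\in(0,1]$. Put $L=\ln(2\min\{m,n\}/\delta)$. Run Algorithm~\ref{alg:sample} with
\begin{equation}\label{eqn:prob}
p_{ij}\geq\frac{\beta}{2}\left(\frac{\matX_{ij}^2}{\FNormS{\matX}}+\frac{|\matX_{ij}|}{\|\matX\|_1}\right)\qquad\text{for all } i,j,
\end{equation}
and suppose that one of the following holds:
\begin{align*}
\textbf{(i)}\quad&\epsilon\leq\FNorm{\matX}\quad\text{and}\quad s\geq\frac{6\max\{m,n\}L}{\beta\epsilon^2}\FNormS{\matX};\\
\textbf{(ii)}\quad&\epsilon>\FNorm{\matX}\quad\text{and}\quad s\geq\frac{6\max\{m,n\}L}{\beta\epsilon}\FNorm{\matX}.
\end{align*}
Then $\TNorm{\mathcal{S}_\Omega(\matX)-\matX}\leq\epsilon$ with probability at least $1-\delta$.
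\end{theorem}

\noindent Theorem~1 of~\cite{KD14} is the same statement with $\ln((m+n)/\delta)$ in place of $L$. It follows because $2\min\{m,n\}\leq m+n$. Case (i) with accuracy $\epsilon\TNorm{\matX}$ also gives their relative error bound, which involves the stable rank $\mathbf{sr}(\matX)=\FNormS{\matX}/\TNormS{\matX}$.

\begin{corollary}
Let $\matX$, $\delta$, $\beta$, $L$ and $\{p_{ij}\}$ be as in Theorem~\ref{thm:main}. If $0<\epsilon\leq\sqrt{\mathbf{sr}(\matX)}$ and
$$s\geq\frac{6\max\{m,n\}L}{\beta\epsilon^2}\,\mathbf{sr}(\matX),$$
then $\TNorm{\mathcal{S}_\Omega(\matX)-\matX}\leq\epsilon\TNorm{\matX}$ with probability at least $1-\delta$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}

We begin with the bound on products, which takes the place of the matrix Bernstein inequality.

\begin{lemma}\label{lem:product}
Let $\matM_1,\ldots,\matM_s$ be independent $m\times n$ random matrices of mean zero, and let $\gamma,\rho>0$. Assume that for every $t\in[s]$, both choices of $\matA\in\{\matM_t,\matM_t^T\}$, and every fixed vector $\y$,
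\begin{equation}\label{eqn:hyp}
\TNorm{\matA}\leq\gamma\qquad\text{and}\qquad\E\TNormS{\matA\y}\leq\rho^2\TNormS{\y}.
\end{equation}
Let $\matW$ be a product of these matrices and their transposes, in which exactly $k_t$ factors have index $t$. Then
$$\TNorm{\E(\matW)}\leq\prod_{t=1}^s a_{k_t},\qquad\text{where } a_0=1,\quad a_1=0,\quad a_r=\rho^2\gamma^{r-2}\ \ (r\geq2).$$
\end{lemma}

\begin{Proof}
Let $\E_t$ denote the average over $\matM_t$ with the other matrices held fixed. If some $k_t=1$, then $\E_t(\matW)=\mathbf{0}$ and we are done. So assume that no index occurs exactly once.

Write $\matW=\matA_k\cdots\matA_1$ and fix a unit vector $\x_0$. We apply the factors to $\x_0$ one at a time, averaging out each matrix right after its last use. That is, if $\matA_\ell$ has index $t$, we set
$$\x_\ell=\begin{cases}\matA_\ell\x_{\ell-1}&\text{if one of }\matA_{\ell+1},\ldots,\matA_k\text{ has index }t,\\ \E_t(\matA_\ell\x_{\ell-1})&\text{otherwise.}\end{cases}$$
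Each $\E_t$ can be pulled out past the later factors, since they do not involve $\matM_t$. Hence $\x_k=\E(\matW)\x_0$. There are three kinds of steps.
\begin{itemize}
\item \emph{First occurrence of $t$.} Here $\x_{\ell-1}$ is independent of $\matM_t$, so~(\ref{eqn:hyp}) gives $\E\TNormS{\x_\ell}\leq\rho^2\,\E\TNormS{\x_{\ell-1}}$.
\item \emph{Intermediate occurrence of $t$.} Since $\TNorm{\matA_\ell}\leq\gamma$, we have $\E\TNormS{\x_\ell}\leq\gamma^2\,\E\TNormS{\x_{\ell-1}}$.
\item \emph{Last occurrence of $t$.} Hold the matrices other than $\matM_t$ fixed. For every unit vector $\y$, Cauchy--Schwarz and~(\ref{eqn:hyp}) give
$$(\y^T\x_\ell)^2=\left(\E_t\left[(\matA_\ell^T\y)^T\x_{\ell-1}\right]\right)^2\leq\E_t\TNormS{\matA_\ell^T\y}\cdot\E_t\TNormS{\x_{\ell-1}}\leq\rho^2\,\E_t\TNormS{\x_{\ell-1}}.$$
Maximize over $\y$ and then average over the other matrices to get $\E\TNormS{\x_\ell}\leq\rho^2\,\E\TNormS{\x_{\ell-1}}$.
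\end{itemize}
An index $t$ that occurs in $\matW$ thus contributes the factor $\rho^2\cdot\gamma^{2(k_t-2)}\cdot\rho^2=a_{k_t}^2$. Therefore $\TNormS{\E(\matW)\x_0}\leq\prod_t a_{k_t}^2$.
\end{Proof}

We turn to the sketch. Theorem~\ref{thm:main} is invariant under transposition and under a common rescaling of $\matX$ and $\epsilon$, so we may assume that $m\leq n$ and $\FNorm{\matX}=1$. Set
$$\matM_t=\matZ_t-\matX,\qquad\matY=\sum_{t=1}^s\matM_t=s\left(\mathcal{S}_\Omega(\matX)-\matX\right).$$
By~(\ref{eqn:prob}), $p_{ij}>0$ whenever $\matX_{ij}\neq0$. Hence $\E(\matZ_t)=\matX$, and the independent matrices $\matM_t$ have mean zero. The parameters in the next lemma are those of~\cite{KD14}; as in~\cite{Tro15a}, we bound the variance by the second moment.

\begin{lemma}\label{lem:param}
The matrices $\matM_t$ satisfy~(\ref{eqn:hyp}) with $\gamma=3n/\beta$ and $\rho^2=2n/\beta$.
\end{lemma}

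\begin{Proof}
Cauchy--Schwarz gives $\|\matX\|_1\leq\sqrt{mn}\leq n$. The second term of~(\ref{eqn:prob}) then yields $\TNorm{\matZ_t}\leq2n/\beta$, so $\TNorm{\matM_t^T}=\TNorm{\matM_t}\leq2n/\beta+1\leq\gamma$. The first term of~(\ref{eqn:prob}) yields
$$\E\TNormS{\matM_t\y}\leq\E\TNormS{\matZ_t\y}=\sum_{i,j:\,p_{ij}>0}\frac{\matX_{ij}^2}{p_{ij}}\,\y_j^2\leq\frac{2m}{\beta}\TNormS{\y}.$$
Exchanging rows and columns gives the same bound for $\matM_t^T$, with $n$ in place of $m$.
\end{Proof}

For even $k\geq0$ we have $\TNorm{\matY}^k\leq\tr\big((\matY\matY^T)^{k/2}\big)$. Expand $(\matY\matY^T)^{k/2}$ into $s^k$ products $\matW$. Exactly $k!/(k_1!\cdots k_s!)$ of them have multiplicities $k_1,\ldots,k_s$. Each is an $m\times m$ matrix, so $\E(\tr\matW)\leq m\TNorm{\E(\matW)}$, and Lemma~\ref{lem:product} gives
$$\frac{\E\TNorm{\matY}^k}{k!}\leq m\sum_{k_1+\cdots+k_s=k}\ \prod_{t=1}^s\frac{a_{k_t}}{k_t!}.$$
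Multiply by $\theta^k$, where $\theta>0$, and sum over even $k$. Adding the nonnegative terms with odd $k$ to the right-hand side, we obtain
\begin{equation}\label{eqn:mgf}
\E\cosh\left(\theta\TNorm{\matY}\right)\leq m\left(\sum_{r\geq0}\frac{a_r\theta^r}{r!}\right)^{s}=m\left(1+\rho^2\theta^2\sum_{r\geq2}\frac{(\gamma\theta)^{r-2}}{r!}\right)^{s}.
\end{equation}
Choose $\theta=\min\{\epsilon,1\}/\gamma$. Since $\gamma\theta\leq1$, the last series is at most $e-2<3/4$. Since $\rho^2=2\gamma/3$, we also have $\rho^2\theta\leq2\epsilon/3$. The right-hand side of~(\ref{eqn:mgf}) is therefore at most $m(1+\theta\epsilon/2)^s\leq m\,e^{s\theta\epsilon/2}$. By Markov's inequality and $\cosh z\geq e^z/2$,
$$\mathbb{P}\left[\TNorm{\mathcal{S}_\Omega(\matX)-\matX}>\epsilon\right]\leq\frac{\E\cosh(\theta\TNorm{\matY})}{\cosh(s\theta\epsilon)}\leq2m\,e^{-s\theta\epsilon/2}=2m\exp\left(-\frac{s\beta\epsilon\min\{\epsilon,1\}}{6n}\right).$$
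In case (i) we have $\epsilon\leq1$ and $s\beta\epsilon^2\geq6nL$. In case (ii) we have $\epsilon>1$ and $s\beta\epsilon\geq6nL$. Either way the probability is at most $2m\,e^{-L}=\delta$, which proves Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Remark.} Inequality~(\ref{eqn:mgf}) holds for any matrices as in Lemma~\ref{lem:product}, and it implies the matrix Bernstein bound quoted in~\cite{KD14}. Indeed, take $\theta=\epsilon/(\rho^2+\gamma\epsilon/3)$. As $r!\geq2\cdot3^{r-2}$, the last series in~(\ref{eqn:mgf}) is at most $1/(2-2\gamma\theta/3)=\epsilon/(2\rho^2\theta)$. The same Markov step, after transposing if necessary, gives
$$\mathbb{P}\left[\TNorm{\matY}>s\epsilon\right]\leq2\min\{m,n\}\exp\left(-\frac{s\epsilon^2/2}{\rho^2+\gamma\epsilon/3}\right).$$

\end{document}
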